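# The Simplex Method Can Be Numerically Unstable at Every Optimal Basis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ogryczak argued that simplex-type algorithms are not well behaved (backward stable), although they can be numerically stable in the forward sense. We show that the weaker property can fail too, under every pivot rule. The result holds in round-to-nearest binary arithmetic when the final basic system is solved by Gaussian elimination with partial pivoting, with the columns in their given order.

For fixed $0<\gamma<1/2$ and each small $\tau>0$, we construct a linear program with $O(\log(1/\tau))$ rows and columns. Its solution moves by $O(\eta\log^2(1/\tau))$ under data perturbations of size $\eta\le\tau$. Yet for every unit roundoff $\varepsilon\le\tau$, and at every basis that passes the optimality test with tolerance $\tau$, the computed solution has error at least $\tau^{-1/2+\gamma}\varepsilon$. The elimination itself is backward stable at all these bases. The loss is exponential in the problem size, and the exponent $1/2$ is best possible for problems with this sensitivity, bounded entries and bounded dual solutions.

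## 1. INTRODUCTION

We study the accuracy of the solutions that the simplex method computes for linear-programming (LP) problems. The arithmetic is binary floating point with $t$ digits and unit roundoff $\varepsilon=2^{-t}$. Each operation is rounded to nearest, with ties to even, and there is no overflow or underflow.

Ogryczak [12] reached two conclusions on this subject. His principal result, Theorem 4.2 there, says that simplex-type algorithms are not well behaved on sufficiently general classes of problems. The argument starts from the worst-case error bound at a degenerate optimal basis, and does not exhibit a problem on which that error occurs. His Theorems 5.1 and 5.3 say that these algorithms are still numerically stable if they identify an optimal basis and solve the basic system by a well-behaved method.

We replace failure of good behavior by failure of numerical stability, and we determine how large the loss can be. Our lower bound concerns the rounding errors actually committed by textbook Gaussian elimination. It holds at all bases that pass the optimality test, so even a pivot rule that inspects the computed solution at every basis cannot avoid it.

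Section 2 gives the definitions. Section 3 constructs the problems and shows that their solutions are insensitive to small perturbations. Section 4 proves the lower bound and compares it with earlier work. Section 5 shows that its exponent cannot be improved and that the problem size has to grow.

## 2. PRELIMINARIES

We consider the problem
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{2.1}$$
where $A$ is $m\times n$, and its dual $\max\{b^Ty:A^Ty\le c\}$. Their optimal sets are $S$ and $S^*$. A perturbation has *size* $\eta$ if it changes each entry of $A,b,c$ by at most $\eta$. A problem is *regular* if it is solvable under all sufficiently small perturbations. Unmarked norms are Euclidean or spectral, $x_+$ is the positive part of $x$, and $\mathbf 1$ is a vector of ones.

Given $k_1,k_2,k_3$, let $S^\varepsilon$ consist of the optimal solutions of all perturbed problems with
$$\|\delta A\|\le k_1\varepsilon\|A\|,\qquad \|\delta b\|\le k_2\varepsilon\|b\|,\qquad \|\delta c\|\le k_3\varepsilon\|c\|.$$

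**DEFINITION 2.1** (after [12]). An algorithm with output $x^\varepsilon$ is *well behaved* on a class of regular problems if there are constants $k_i$ such that
$$\operatorname{dist}(x^\varepsilon,S^\varepsilon)\le k_0\varepsilon\|x^\varepsilon\|$$
for each problem of the class and all sufficiently small $\varepsilon$. It is *numerically stable* if, in the same sense,
$$\operatorname{dist}(x^\varepsilon,S)\le k_4\Big[\varepsilon\|x^\varepsilon\|+\sup_{x\in S^\varepsilon}\operatorname{dist}(x,S)\Big].\tag{2.2}$$

Good behavior implies (2.2) with $k_4=\max(1,k_0)$. The set called $S^\varepsilon$ in [12] is contained in ours, so our negative results also hold with that set.

**DEFINITION 2.2.** A basis $B$ is *$\tau$-dual feasible* if some $y$ satisfies
$$A^Ty\le c+\tau\mathbf 1,\qquad B^Ty\ge c_B-\tau\mathbf 1 .$$

This is the optimality test with tolerance $\tau$, allowing for inexact multipliers. An optimal basis, meaning one that is primal and dual feasible, passes it for every $\tau\ge0$.

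**DEFINITION 2.3.** The *computed basic solution* $w$ is obtained from $Bw=b$ by Gaussian elimination with partial pivoting, as follows.

1. The columns of $B$ keep the order they have in $A$. Ties between pivots are broken arbitrarily.
2. The multipliers are $\ell=\mathrm{fl}(a_{ik}/a_{kk})$. The updates, including those of the right-hand side, are $\mathrm{fl}(a_{ij}-\mathrm{fl}(\ell a_{kj}))$.
3. Back substitution subtracts the terms $\mathrm{fl}(u_{ij}w_j)$ from the right-hand side one at a time, in increasing or in decreasing order of $j$, and then divides by $u_{ii}$.

The nonbasic components of $w$ are zero. As in [12], an algorithm may return either $w$ or $w_+$.

We use two standard facts [11, Chapter 9]. Suppose that $m\varepsilon\le1/12$ and that the entries of $B$ and of the pivot rows are at most 2 in modulus.

- **(G1)** After any number of steps, the computed active submatrix is the exact one, with the same pivot positions, for a matrix $B+\Delta B$. The entries of $\Delta B$ are $O(m^2\varepsilon)$, and they vanish in rows on which all operations were exact.
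- **(G2)** If the elimination is completed, then $(B+\delta B)w_B=b$, where the entries of $\delta B$ are at most $8m^2\varepsilon$ in modulus.

## 3. A FAMILY OF INSENSITIVE PROBLEMS

In this section we build a chain of maps of the plane that preserve the maximum norm but expand area. The first property keeps the optimal solution insensitive, and the second forces a small pivot. The dual constraints of the chain form a deformed product of polygons (see [2, 14]), and the repeated folding is in the spirit of [6].

Fix an integer $D\ge2$ and put
$$q=4^D/8,\qquad \kappa=2^{-D-2},\qquad s_k=16^{-k}.$$
The letter $C$ denotes positive constants that depend only on $D$ and may change from line to line. The length $L$ of the chain is always assumed sufficiently large in terms of $D$.

Let $r_i$, with $i$ taken modulo $8q$, be the points of $q^{-1}\mathbb Z^2$ on the boundary of $[-1,1]^2$, in counterclockwise order. Consecutive points lie on a common side of the square, and $\det(r_i,r_{i+1})=1/q$. For $k=1,\dots,L$, *block* $k$ consists of variables $x_{ki}\ge0$ with costs $s_k(3+\|r_i\|^2)$. We abbreviate
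$$(X_k,Y_k)=\sum_i x_{ki}r_i,\qquad M_k=\sum_i x_{ki},\qquad W_k=\sum_i(-1)^ix_{ki}.$$

All other variables come in *pairs*. A pair consists of two nonnegative variables with opposite columns and equal costs, and its *value* is their difference. There are $D+1$ *output pairs* of cost $s_{L+D}$, with values $X_{L+1},Y_{L+1},\dots,Y_{L+D}$. There are also *auxiliary pairs* of cost 1, with values $\xi_0$ and $\xi_{jpl}$, where $0\le j,p\le D$ and $1\le l\le4$.

The *chain rows* are
$$X_{k+1}-M_k=0,\qquad Y_{k+D}-W_k=0\qquad(k=1,\dots,L).\tag{3.1}$$
With $(Z_0,\dots,Z_D)=(X_1,Y_1,\dots,Y_D)$, the *input rows* are
$$\kappa Z_p+\kappa\sum_{j=0}^D\big(\tfrac12\xi_{jp1}+\xi_{jp2}-\xi_{jp3}+\tfrac12\xi_{jp4}\big)=0\qquad(p=0,\dots,D).\tag{3.2}$$
The *auxiliary rows* are
$$\tfrac{27}{16}\xi_0=\tfrac{27}{16},\qquad \xi_{jpl}=1\ \ (l=2,3),\qquad \tfrac{63}{64}\xi_0+\xi_{jpl}=\tfrac{63}{64}\ \ (l=1,4).\tag{3.3}$$

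The pair $\xi_0$ comes first in the column order, followed by blocks $1,\dots,L$. Then, for each $j=0,\dots,D$, comes one output pair followed by *group* $j$. This group consists of the quadruples $(\xi_{jp1},\dots,\xi_{jp4})$ for $p=0,\dots,D$.

The problem has $m=2L+D+2+4(D+1)^2$ rows, $m-2L$ pairs, and $n\le Cm$ columns. Let $x^*$ equal 1 on the positive members of the pairs $\xi_0,\xi_{jp2},\xi_{jp3}$, and 0 elsewhere. Then $Ax^*=b$ and $\|x^*\|_1\le C$.

Call a set of columns *orderly* if it contains at most one column of each pair, and if its columns in each block lie among two consecutive ones. By counting, an orderly basis has exactly one column from each pair and two consecutive columns from each block.

**LEMMA 3.1.** *If $x\ge0$ has orderly support and $\lambda\in\{0,1\}$, then*
$$\|x-\lambda x^*\|_1\le CL^2\|Ax-\lambda b\|_\infty .$$

*Proof.* Put $\rho=\|Ax-\lambda b\|_\infty$. The members of a pair are the positive and negative parts of its value. By (3.3), all auxiliary variables are therefore within $C\rho$ of those of $\lambda x^*$. By (3.2), $|Z_p|\le C\rho$.

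In block $k$ we have $M_k=\max(|X_k|,|Y_k|)$, because the points used lie on one side of the square. Also $|W_k|\le M_k$. Setting $M_k=0$ for $k\le0$, we obtain from (3.1)
$$M_k\le\max(M_{k-1},M_{k-D})+C\rho .$$
Hence $M_k\le Ck\rho$, and the output values are at most $CL\rho$ in modulus. Summing gives the claim. ∎

**LEMMA 3.2.** *Let $A^Ty\le c+\theta\mathbf 1$ with $\theta\ge0$. Then $\|y\|_1\le C(1+L^2\theta)$. If $\theta\le16^{-L}L^{-3/2}$, the columns whose slack $c_j-A_j^Ty$ is at most $\theta$ form an orderly set.*

*Proof.* Let $\varphi_k$ and $\psi_k$ be the multipliers of the rows containing $X_k$ and $Y_k$, multiplied by $\kappa$ in the case of input rows. The slacks in block $k$ are
$$\sigma_i=s_k(3+\|r_i\|^2)+\varphi_{k+1}+(-1)^i\psi_{k+D}-r_i\cdot(\varphi_k,\psi_k)\ \ge\ -\theta .$$
Take $r_i$ on a coordinate axis, and combine the inequalities $i-1,i,i+1$ with weights $\frac14,\frac12,\frac14$. The terms in $\psi_{k+D}$ cancel, and the four choices of $r_i$ give
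$$\max(|\varphi_k|,|\psi_k|)\le\tfrac92s_k+\varphi_{k+1}+\theta .$$
For $k>L$, the output pairs bound the multipliers by $s_{L+D}+\theta$. Backward induction now gives
$$|\varphi_k|,\ |\psi_k|\le5s_k+(L+1)\theta\tag{3.4}$$
whenever these numbers are defined. The auxiliary pairs bound the remaining multipliers by $C(1+L\theta)$. This proves the first assertion.

For the second, note that the slacks of a pair add up to at least $2s_{L+D}>2\theta$. It remains to consider a block $k$. Write $s=s_k$. Since $16^D=64q^2$ and $L$ is large, (3.4) gives
$$|\varphi_{k+1}|\le s,\qquad |\psi_{k+D}|\le s/(4q^2).$$
We have $r_{i-1}+r_{i+1}=\nu_ir_i$, where $\nu_i=2-1/q$ at the corners of the square and $\nu_i=2$ elsewhere. In both cases direct substitution gives
$$\Delta_i:=\sigma_{i-1}+\sigma_{i+1}-\nu_i\sigma_i=\frac{2s}{q^2}+(2-\nu_i)(s+\varphi_{k+1})-(2+\nu_i)(-1)^i\psi_{k+D}\ \ge\ \frac s{q^2}.$$

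Suppose that two distinct, nonconsecutive columns have slacks at most $\theta$. Label them $i$ and $j\ge i+2$ so that the counterclockwise angle from $r_i$ to $r_j$ is at most $\pi$. Put $h_l=q\det(r_l,r_j)$. Then $h_{l-1}+h_{l+1}=\nu_lh_l$, $h_j=0$, $h_{j-1}=1$, and $0\le h_l\le2q$ for $i\le l\le j$. Summation by parts yields
$$\frac s{q^2}\le\sum_{l=i+1}^{j-1}h_l\Delta_l=\sigma_j+h_{i+1}\sigma_i-h_i\sigma_{i+1}\le(4q+1)\theta .$$
This is false for large $L$, since $s\ge16^{-L}$. ∎

**COROLLARY 3.3.** *After any perturbation of size $\eta\le16^{-L}L^{-2}$, the problem is solvable, and each optimal solution $\tilde x$ satisfies $\|\tilde x-x^*\|_1\le CL^2\eta$. In particular, the problem is regular and $S=\{x^*\}$.*

*Proof.* The perturbed costs are positive, so $0$ is feasible for the perturbed dual. Any feasible $y$ of that dual satisfies $A^Ty\le c+\theta\mathbf 1$ with $\theta=\eta(1+\|y\|_1)$. Since $L^2\eta\le16^{-L}$, Lemma 3.2 gives $\|y\|_1\le C$ and $\theta\le C\eta$. The perturbed dual region is thus nonempty and bounded, and both perturbed problems are solvable.

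By complementary slackness and Lemma 3.2, $\tilde x$ has orderly support. Lemma 3.1 gives
$$\|\tilde x-x^*\|_1\le CL^2\eta\,(1+\|\tilde x\|_1),$$
and the claim follows from $\|x^*\|_1\le C$. ∎

**LEMMA 3.4.** *Fix an orderly basis, and let its block and output variables take values of either sign subject to (3.1). They are then uniquely parametrized by $Z=(Z_0,\dots,Z_D)$. The linear map $\Phi$ from $Z$ to the output values satisfies*
$$|\det\Phi|=(2q)^L,\qquad\|\Phi\|_\infty\le4^{L+D}.$$

*Proof.* Let $\zeta_k=(X_{k+1},Y_{k+1},\dots,Y_{k+D})$. Then $\zeta_0=Z$, and $\zeta_L$ is the vector of output values. Apart from a permutation, the passage from $\zeta_{k-1}$ to $\zeta_k$ replaces $(X_k,Y_k)$ by $(M_k,W_k)$. As functions of the two basic variables of block $k$, these vectors have determinants $\pm1/q$ and $\pm2$, respectively. This proves the parametrization and the determinant formula.

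Moreover, $M_k$ is one of $\pm X_k,\pm Y_k$, and $|W_k|\le4q\max(|X_k|,|Y_k|)$ by Cramer's rule. The number $W_k$ is not used until $D$ steps later. So any run of at most $D$ steps increases $\|\zeta\|_\infty$ by a factor of at most $4q\le4^D$. ∎

## 4. PRINCIPAL RESULT

Ill-conditioning of all optimal bases does not by itself make all their computed solutions inaccurate. Suppose the rounding errors amounted to one small perturbation of $b$, the same for each basis. An optimal basis of the perturbed problem would then be accurate, by Corollary 3.3. We must therefore follow the actual errors basis by basis.

The quadruples serve this purpose. Subtracting a number and adding it back places the result on a grid, a device familiar from accurate summation [13]. A further small term then keeps the result away from zero.

**LEMMA 4.1.** *Let $\varepsilon\le2^{-8}$, and let $v$ and $a$ be machine numbers. Obtain $v'$ from $v$ by subtracting in turn, with rounding, the numbers $\pm\varepsilon a/2,\ a,\ -a,\ \pm\varepsilon a/2$. Then*
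$$|v'|\ge\max\{\varepsilon|a|/2,\ |v|/20\}.$$

*Proof.* Any machine number other than $-a$ differs from $-a$ by at least $\varepsilon|a|$. Rounding is monotone, so the third subtraction gives either zero or a number of modulus at least $\varepsilon|a|$. In both cases the fourth gives $|v'|\ge\varepsilon|a|/2$.

Each of the four rounding errors is at most $2\varepsilon(|v|+|a|)$. Hence
$$|v'-v|\le9\varepsilon(|v|+|a|)\le9\varepsilon|v|+18|v'|.$$
It follows that $19|v'|\ge(1-9\varepsilon)|v|$, which gives the other bound. ∎

**THEOREM 4.2.** *Let $0<\gamma<1/2$. There are constants $C$ and $\tau_0>0$ with the following property. For each $0<\tau\le\tau_0$ there is a regular problem $d_\tau$ with*
$$m\le\tfrac12\log_2(1/\tau)+C,\qquad n\le Cm,$$
*with data of modulus at most 2, and with a unique solution $x^*$, $\|x^*\|_\infty=1$, such that:*

(a) *After any perturbation of size $\eta\le\tau$, the problem is solvable, and all optimal solutions are within $Cm^2\eta$ of $x^*$ in the 1-norm.*

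(b) *For every $\varepsilon=2^{-t}\le\tau$, the data are machine numbers. At every $\tau$-dual feasible basis, the elimination of Definition 2.3 is completed with the backward error stated in (G2). Nevertheless, each of*
$$\|w-x^*\|_\infty,\qquad\|w_+-x^*\|_\infty,\qquad\|(-w)_+\|_\infty,\qquad\|Aw_+-b\|_\infty$$
*is at least $\tau^{-1/2+\gamma}\varepsilon$.*

*Proof.* Choose $D\ge2$ with $1/(D+1)<\gamma$. Let $d_\tau$ be the problem of Section 3, where $L$ is the largest integer with $16^{-L}L^{-2}\ge\tau$. Taking $\tau_0$ small makes $L$ large. The bounds on $m$ and $n$ are immediate, and (a) is Corollary 3.3. The number of significant digits in the data depends only on $D$, while $t\ge4L$, so the data are machine numbers.

Put
$$\Lambda=(2q)^{L/(D+1)}=4^{L(D-1)/(D+1)}.$$
The choice of $L$ gives $\tau^{-1/2+\gamma}\le4(L+1)4^{L(1-2\gamma)}$. By the choice of $D$, it suffices to bound the four quantities in (b) below by $\Lambda\varepsilon/(Cm^3)$.

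Let $B$ be $\tau$-dual feasible. It is orderly by Lemma 3.2. We follow the elimination.

*Step 1: the first column.* The pivot is $\pm27/16$. Its row has no other nonzero entry, so the other columns are unchanged. The nonzero multipliers equal $\mathrm{fl}(7/12)$.

Machine numbers in $[1/2,1)$ have spacing $\varepsilon$, and $2^t\cdot7/12$ has fractional part $1/3$ or $2/3$. Therefore
$$\mathrm{fl}\big(\tfrac7{12}\big)=\tfrac7{12}\pm\tfrac\varepsilon3,\qquad
\mathrm{fl}\big(\mathrm{fl}(\tfrac7{12})\cdot\tfrac{27}{16}\big)=\mathrm{fl}\big(\tfrac{63}{64}\pm\tfrac{9\varepsilon}{16}\big)=\tfrac{63}{64}\pm\varepsilon .$$
The remaining auxiliary rows now read
$$\xi_{jp2}=1,\qquad\xi_{jp3}=1,\qquad\xi_{jp1}=\mp\varepsilon,\qquad\xi_{jp4}=\mp\varepsilon.\tag{4.1}$$
We discard the first row and column.

*Step 2: the blocks.* We show by induction on the elimination steps that the pivots for block $k$ lie in the two rows (3.1) with index $k$.

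These two rows vanish on earlier blocks, so they reach block $k$ unchanged. The only other active rows that can be nonzero on block $k$ are the input rows. On the two basic columns of the block, the two chain rows form a matrix with entries $\pm1$ and determinant $\pm2$. They thus offer a pivot of modulus 1 and then one of modulus 2. The update of one by the other is exact and gives entries of modulus at most 2. It remains to show that the input rows have entries of modulus less than 1 in the current pivot column.

By the induction hypothesis, (G1) applies with $\Delta B$ confined to the input rows. Let $f$ be an input row of $B+\Delta B$. Its active entry in the current column is $fz$, where $z$ equals 1 on that column, vanishes on the other uneliminated columns, and is annihilated by the pivot rows used so far.

Write $n_l=\sum_i|z_{li}|$. The two basic indices of a block have opposite parity, so $n_l=\max(|M_l|,|W_l|)$, evaluated at $z$. For a completed block $l$, (3.1) gives
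$$n_l=\max(|X_{l+1}|,|Y_{l+D}|).$$
Thus $n_l$ is bounded by the largest of the later block sums and output moduli. Here $n_k\le2$, and $z$ vanishes beyond block $k$. Hence all $n_l\le2$, and
$$|fz|\le2\kappa+Cm^3\varepsilon<1 .$$
This completes the induction.

After the last block, let $\widehat H$ be the active submatrix formed by the input rows and output columns. The same representation of its entries, now with all $n_l\le1$, shows that
$$\|\widehat H-H\|_\infty\le Cm^3\varepsilon,\tag{4.2}$$
where $H$ is $\kappa\Phi^{-1}$ up to permutations and column signs. It also shows that the entries of $H$ are at most $\kappa$ in modulus. The auxiliary columns have not changed, because the chain rows vanish on them.

*Step 3: a small pivot.* An output column has its pivot in an input row. Each such step at most doubles the largest entry of the active input rows. These entries start below $2\kappa$, so they stay at most $2^{D+1}\kappa=1/2$.

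An auxiliary column therefore has its pivot in its own row (4.1). That row has no other nonzero entry, so the step changes no other column. In particular, the rows (4.1) are never altered, and all pivot rows have entries of modulus at most 2.

The $D+1$ output pivots are consequently those of Gaussian elimination on $\widehat H$. By (G1) and (4.2), they are the exact pivots of a matrix $H+\Delta$ with $\|\Delta\|_\infty\le Cm^3\varepsilon$. By Lemma 3.4 and $\varepsilon\le16^{-L}$,
$$\|H^{-1}\Delta\|_\infty\le Cm^34^{-L}.$$
For large $L$, every such $H+\Delta$ is nonsingular, so there is no breakdown. Also
$$|\det(H+\Delta)|\le2\kappa^{D+1}(2q)^{-L}.$$
Some output pivot thus has modulus at most $1/\Lambda$.

*Step 4: back substitution.* The computed values of the pairs $\xi_{jpl}$ are exactly those in (4.1). Let input row $p$ carry the small pivot, and consider a quadruple to the right of that pivot.

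Rounding commutes with multiplication by $-1$ and by 2. The four entries of the quadruple in this pivot row are therefore $a/2,\ a,\ -a,\ a/2$ for some machine number $a$, each multiplied by the sign of the chosen column. These signs cancel in the products $u_{ij}w_j$, which are exact. In either direction of back substitution, the quadruple performs the operation of Lemma 4.1.

For a quadruple attached to row $p$ itself, we have $a=\kappa$, since all earlier pivot rows vanish on its columns.

The last subtractions before the division come from one complete group. In increasing order this is the final group. In decreasing order it is the group immediately after the pivot column. One quadruple of that group has $a=\kappa$, and at most $D$ others are processed after it. By Lemma 4.1, the number divided by the pivot has modulus at least $20^{-D}\kappa\varepsilon/2$. Since $x^*$ vanishes on the output pairs,
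$$\|w-x^*\|_\infty\ge\Lambda\varepsilon/C.\tag{4.3}$$

*Step 5: truncation.* Put
$$E=\|w_+-x^*\|_1,\quad N=\|(-w)_+\|_1,\quad\rho=\|Aw_+-b\|_\infty,\quad g=\|Aw-b\|_\infty .$$
Let $K=CL^2$ be the factor in Lemma 3.1. Both $w_+$ and $(-w)_+$ have orderly support, so
$$E\le K\rho,\qquad N\le K(\rho+g).$$
By (G2), $g\le Cm^2\varepsilon(1+E+N)$. By (4.3), $E+N\ge\Lambda\varepsilon/C$. For large $L$ these imply $Kg\le(E+N)/5$. Hence
$$\rho\ge\frac{2(E+N)}{5K}\ge2g .$$
The entries of $A$ are at most 2 in modulus, so $\rho\le2E$ and $\rho\le g+2N$. Each of $E,N,\rho$ is therefore at least $(E+N)/(10K)\ge\Lambda\varepsilon/(Cm^2)$. Passing to maximum norms costs a factor of at most $n\le Cm$. ∎

**COROLLARY 4.3.** *Suppose an algorithm returns $w$ or $w_+$, computed as in Definition 2.3, at a basis that is dual feasible within a tolerance tending to zero with $\varepsilon$ for each fixed problem. Whatever its pivot rule, it is neither well behaved nor numerically stable on any class containing the problems $d_\tau$. If the constants in (2.2) may depend on the problem size, then on these problems*
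$$k_4(1+k_1+k_2+k_3)\ge\frac{2^{(1-2\gamma)m}}{Cm^3}.$$

*Proof.* Fix $d_\tau$ and let $\varepsilon$ be small. The perturbations defining $S^\varepsilon$ have size at most $Cm\varepsilon(k_1+k_2+k_3)$. By (a), the supremum in (2.2) is at most $Cm^3\varepsilon(k_1+k_2+k_3)$. Also $\|x^\varepsilon\|\le C+\|x^\varepsilon-x^*\|$. So (2.2) implies
$$\|x^\varepsilon-x^*\|\le Cm^3\varepsilon\,k_4(1+k_1+k_2+k_3).$$
By (b), the left side is at least $\tau^{-1/2+\gamma}\varepsilon\ge2^{(1-2\gamma)m}\varepsilon/C$. ∎

The theorem also applies at a given, sufficiently small $\varepsilon$, with problems of size $O(\log(1/\varepsilon))$.

- With $\tau=\varepsilon^{1-\gamma}$, every basis that passes the test has error at least $\varepsilon^{1/2+3\gamma/2}$. For small $\gamma$, nearly half the digits are lost, although a data perturbation of size $\varepsilon$ moves the solution by only $O(\varepsilon\log^2(1/\varepsilon))$.
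- With $\tau=\varepsilon^{2/3}$, no basis is both $\varepsilon^{2/3}$-dual feasible and accurate to $\varepsilon^{2/3+\gamma}$.

The last two quantities in (b) are the two residuals used in [12] to test good behavior, so the theorem supplies explicit problems on which both are large. Corollary 4.3 shows in addition that the constants in Theorems 5.1 and 5.3 of [12] cannot be polynomial in the problem size. The proof there takes the sensitivity of the solution to be at least of the order of the condition number of an optimal basis. On $d_\tau$ this fails by an exponential factor at every optimal basis.

There is no conflict with the analysis of Bartels [5], which concerns the individual basic systems. Nor is there one with Casablanca et al. [10], who reproduce exact pivot decisions with a problem-dependent precision and tolerance.

Related geometric phenomena are known. Black [7] makes the normal cones at selected vertices thin in order to bound pivot counts. Bondar and Vavasis [8] show that the matrices of [6] have exponential circuit imbalance. The sensitivity bounded in (a) is of the kind studied under the name calmness [9]. These works do not concern the rounding errors at all acceptable bases.

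## 5. ACCURACY ATTAINABLE AT A SUITABLE BASIS

We now show that the order of the loss in Theorem 4.2 cannot be increased. Random perturbation within the tolerances is used to bound pivot counts in [3], and the exponent $1/2$ occurs in the pivot bound of [4]. Our area argument is an elementary instance of the area estimates for monotone maps in [1].

**THEOREM 5.1.** *Let (2.1) be regular, with $|a_{ij}|\le2$ and a unique solution $x^*$. Let $S^*$ have diameter at most $R$ in the maximum norm. Suppose that, for some $K\ge1$ and all sufficiently small $g$, every optimal solution $x$ for the right-hand side $b+g$ satisfies $\|x-x^*\|_1\le K\|g\|_\infty$. Then:*

(i) *For some optimal basis $B$, all entries of $B^{-1}$ are at most $K\binom nm$ in modulus.*

(ii) *For each $\tau>0$, there is a $\tau$-dual feasible basis $B$ with exact basic solution $x^*$ such that all entries of $B^{-1}$ are at most $5m\sqrt{nK^3(R/\tau+2K)}$ in modulus.*

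*Proof.* Let $J$ be the support of $x^*$. Its columns are independent, by uniqueness. For $\omega\ge0$ with $\omega_J=0$, consider
$$T(g,\omega):\qquad\min\{(c+\omega)^Tz:\ Az=g,\ z_j\ge0\text{ for }j\notin J\}.$$
The dual region of $T(g,0)$ is $S^*$, which is nonempty and compact, and adding $\omega$ only enlarges it. So all these problems are solvable, and each has an optimal basis containing $J$. Such a basis has basic solution $x^*$ in (2.1), and it is $\|\omega\|_\infty$-dual feasible.

If $z^0$ solves $T(g,0)$, then $x^*+\lambda z^0$ is optimal for $b+\lambda g$ when $\lambda>0$ is small. Hence
$$\|z^0\|_1\le K\|g\|_\infty.\tag{5.1}$$

(i) Some basis $B$ containing $J$ is optimal for $T(g,0)$ on a fraction at least $1/\binom nm$ of the cube $\|g\|_\infty\le1$. On that set, each row $v$ of $B^{-1}$ satisfies $|vg|\le K$. This inequality holds on a fraction at most $K/\|v\|_\infty$ of the cube, which proves (i).

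(ii) Choose $g$ uniformly in the cube, and choose the $\omega_j$, $j\notin J$, uniformly in $[\tau/2,\tau]$, all independently. Let $B$ be the first optimal basis containing $J$ in a fixed list. Let $z$ and $y$ be its primal and dual solutions.

Comparison with a solution $z^0$ of $T(g,0)$ gives $\omega^Tz\le\omega^Tz^0\le\tau K$. Thus $0\le z_j\le2K$ for $j\notin J$. If instead $z^0$ solves $T(\pm e_i,0)$, then
$$\pm y_i=y^TAz^0\le(c+\omega)^Tz^0\le\max_{u\in S^*}(\pm u_i)+\tau K .$$
So $y_i$ lies in a fixed interval of length $R+2\tau K$.

Fix $i$ and $j\notin J$, and vary only $(\alpha,\beta)=(g_i,\omega_j)$. Let $\mu$ be the entry of $B^{-1}$ belonging to variable $j$ and row $i$, with $\mu=0$ if $j$ is nonbasic. Each basis is optimal on a rectangle in the $(\alpha,\beta)$-plane. There $z_j$ depends only on $\alpha$ and $y_i$ only on $\beta$, both affinely with slope $\mu$. For any two parameter points, complementary slackness gives
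$$(y_i-y_i')(\alpha-\alpha')-(z_j-z_j')(\beta-\beta')\ge0.\tag{5.2}$$

Suppose two points have the same image $(z_j,y_i)$, and the first is interior to its rectangle with $\mu\ne0$. Move the first by a small vector $(h,k)$, keeping its basis. Then (5.2) becomes
$$\mu\,[k(\alpha-\alpha')-h(\beta-\beta')]\ge0 .$$
This holds for all small $h,k$, so the two points coincide.

Apart from a null set, the map $(\alpha,\beta)\mapsto(z_j,y_i)$ is therefore injective where $\mu\ne0$. Its Jacobian has modulus $\mu^2$, and so
$$\iint\mu^2\,d\alpha\,d\beta\le2K(R+2\tau K).$$
The domain has area $\tau$. We average over the other parameters and sum over $i$ and $j$. This gives a basis for which the rows of $B^{-1}$ outside $J$ have Frobenius norm at most
$$F=\sqrt{2mnK(R/\tau+2K)}.$$

Finally, let $z$ be a column of this $B^{-1}$, and put $g'=A_Jz_J$. Then $\|g'\|_\infty\le1+2\sqrt m\,F$. The vector $z_J$, extended by zeros, solves $T(g',0)$ by complementary slackness. By (5.1), $\|z_J\|_1\le3K\sqrt m\,F$, which proves (ii). ∎

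For $d_\tau$ we may take $K=Cm^2$ and, by Lemma 3.2, $R=C$. Part (ii) and (G2) then give a $\tau$-dual feasible basis whose computed solution has error at most $Cm^9\tau^{-1/2}\varepsilon$, for small $\tau$ and $\varepsilon\le\tau$. The same estimate holds for any problem with these bounds on its size, entries, solution norm, $K$ and $R$, provided the solver satisfies (G2). So the exponent $1/2$ cannot be raised by another construction of this kind.

Part (i) shows that the ratio of the best optimal basis inverse to the sensitivity $K$ is bounded when $m$ and $n$ are bounded. It is at most exponential in $m$ when $n=O(m)$.

## 6. CONCLUSION

A correct optimal basis and a backward stable linear solver do not guarantee the accuracy that the sensitivity of an LP problem warrants. With the elimination of Definition 2.3, every basis accepted at tolerance $\tau$ can magnify the unit roundoff by almost $\tau^{-1/2}$, on a problem that is insensitive to perturbations of size up to $\tau$.

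The lower bound is proved for an explicit family of growing size, with costs of widely varying magnitude, and for elimination in the given column order. We make no claim about solvers that reorder the columns or use iterative refinement, or about bases that fail the optimality test.
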